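# Tail expectile process of high-dimensional portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme expectiles are usually estimated for one loss variable fixed in advance, whereas portfolios are chosen after the data have been seen. We study the tail empirical expectile process simultaneously over all portfolios of $d\ge\log n$ assets with bounded gross exposure. The $n$ observations are independent and identically distributed. The assets obey a common power tail bound with index $\gamma<1/2$, and their dependence is arbitrary. After $O(\log d)$ values per asset are winsorized, the uniform error at level $1-k/n$, in units of the marginal quantile bound $(n/k)^\gamma$, is at most of order $\sqrt{\log d/k}$, up to a factor $\log k$. This factor disappears for portfolios that do not diversify the tail away, and the rate is then minimax. Sample quantiles can have relative errors of order $\min(d^{1/4}k^{-1/2},k^{-1/3})$, even under exact Pareto tails.

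We then consider portfolios satisfying a uniform second-order condition, with a common tail index and scales bounded below. Under bias and growth conditions that allow polynomially many assets, the univariate expectile-based confidence intervals for extreme risk measures hold simultaneously over all these portfolios, without multiplicity correction. The simultaneous coverage of the corresponding intervals built on a sample quantile can tend to zero. We also find the minimax rate in this model for extreme Value at Risk and Expected Shortfall over all long-only portfolios.

**Keywords:** Asymmetric least squares, Expected shortfall, Extrapolation, Heavy tails, High dimension, Minimax rates, Portfolio selection.

## 1. Introduction

Expectiles were introduced by Newey and Powell [17] through asymmetric least squares. For $\tau\in(1/2,1)$, the $\tau$th expectile of an integrable loss $Y$ is the unique solution $\xi_\tau$ of

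$$
\mathbb E(Y-\xi_\tau)_+=\kappa_\tau(\xi_\tau-\mathbb EY),\qquad \kappa_\tau=\frac{1-\tau}{2\tau-1}. \tag{1}
$$

Unlike the quantile $q_\tau$, or Value at Risk, it is a coherent risk measure (Bellini *et al.* [1]). Its estimation under heavy tails was developed by Daouia *et al.* [6, 7]. In [7], they approximate the tail empirical expectile and quantile processes jointly, and extrapolate a weighted combination of a sample expectile and a sample quantile beyond the range of the data. Every weight leads to the same limit law. That theory therefore gives no first-order reason to prefer asymmetric least squares to order statistics.

Coherence, however, concerns combinations of losses. A risk manager with $d$ assets examines a continuum of portfolios, selects one, and reports its risk from the same data. At level $1-k/n$, each portfolio has only about $k$ tail observations, and $d$ may be much larger than $k$. We ask whether tail risk can still be assessed for all portfolios at once.

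Fan *et al.* [8] answered the analogous question for the variance, under a gross exposure constraint. Their argument relies on the variance being a quadratic form. For extremes, Mainik and Rüschendorf [15] and He and Einmahl [12] obtained results that are uniform over portfolios or directions, in fixed dimension and under multivariate regular variation. Padoan and Stupfler [20] treat the extreme expectiles of a fixed number of margins. The high-dimensional results of Chen and Zhou [5] and Bücher *et al.* [4] concern marginal tail indices and tail dependence functions.

General empirical process bounds do not settle the matter either. Vapnik–Chervonenkis inequalities for rare events (Goix *et al.* [10]) require $d=o(k)$ when applied to half-spaces. Contraction bounds for shortfall-type risks (Lee *et al.* [13]) depend only on $\log d$ for our portfolios, but they are of order $(1-\tau)^{-1}\sqrt{\log d/n}$. This exceeds the rate found below by the diverging factor $(n/k)^{1/2-\gamma}$. Mhammedi *et al.* [16] obtain a better dependence on the level, for bounded losses and randomized predictors.

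In Section 2 we show that the dependence on the level and on the dimension can be made optimal together, up to a logarithm, using only marginal tail bounds. This is Theorem 1, our main result. The logarithm is absent for portfolios whose tail risk is comparable to the marginal bound, and Theorem 2 shows that the rate is then minimax. The difficulty is that different portfolios are extreme on different observations, so that every observation may be extreme for some portfolio. Theorem 3 shows that sample quantiles do not attain this rate.

Section 3 turns to extrapolation, under a uniform second-order condition. Theorem 4 shows that the expectile-based estimators of [7], after winsorization and with one common tail index estimate, keep their univariate Gaussian limit uniformly over portfolios. Their confidence intervals thus remain valid after portfolio selection. This can fail as soon as the sample quantile receives a nonzero weight. Theorem 5 gives the minimax rate at extreme levels. Section 4 concludes, and all proofs are in the Appendix.

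## 2. Tail empirical expectile process of portfolios

### 2.1. Statistical model and preliminary results

Let $X=(X_1,\dots,X_d)$ be a vector of losses, and let $(X_{i1},\dots,X_{id})$, $1\le i\le n$, be independent copies. Write

$$
\mathcal B=\{w\in\mathbb R^d:\|w\|_1\le1\},\qquad \mathcal S=\{w\in[0,1]^d:\|w\|_1=1\}
$$

for the portfolios with gross exposure at most one and for the long-only portfolios. The loss $Y^w=\langle w,X\rangle$ has mean $\mu(w)$, quantiles $q_\tau(w)$ and expectiles $\xi_\tau(w)$. We assume:

**$\mathcal M(\gamma)$** For all $j\le d$ and $x>0$, $\ \mathbb P(|X_j|>x)\le x^{-1/\gamma}$, where $0<\gamma<1/2$.

A constant in this bound can be removed by a change of units, under which our estimators are equivariant. Nothing is assumed about the copula.

Let $[x]_T=\max(-T,\min(x,T))$. Given an integer $h<n$, let $T_j$ be the $(h+1)$th largest of $|X_{1j}|,\dots,|X_{nj}|$, and set $\check X_{ij}=[X_{ij}]_{T_j}$. We denote by $\check\mu(w)$ and $\check\xi_\tau(w)$ the sample mean and sample expectile of

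$$
\sum_{j=1}^dw_j\check X_{ij},\qquad 1\le i\le n.
$$

Winsorizing a logarithmic number of values is a familiar device in mean estimation (Lugosi and Mendelson [14]). Since it is done asset by asset, $w\mapsto\check\xi_\tau(w)$ remains convex. The choice $h=0$ gives the direct estimator $\widetilde\xi_\tau(w)$ of [6, 7].

In view of (1), we need to control empirical stop-loss transforms. The following inequality does so in terms of marginal excesses alone, and does not require $\mathcal M(\gamma)$.

**Proposition 1.** *Suppose that $|X_j|\le T$ for all $j$. Let $t>0$, $h\ge\log(2d)$ and $v=\max_j\mathbb E(|X_j|-t/2)_+^2$. With probability at least $1-e^{-h}$,*

$$
\sup_{w\in\mathcal B}\Big|\frac1n\sum_{i=1}^n(Y_i^w-t)_+-\mathbb E(Y^w-t)_+\Big|\le C\Big(\sqrt{\frac{vh}{n}}+\frac{Th}{n}\Big),
$$

*where $C$ is an absolute constant.*

The proof splits $Y^w$ into a bounded part $a$ and a part $b$ made of the marginal excesses. The stop-loss payoff turns out to be a Lipschitz function of $(b,ab/t)$. Both coordinates lie in convex hulls of $O(d^2)$ variables with second moments at most $v$.

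### 2.2. Main results

**Theorem 1.** *Assume $\mathcal M(\gamma)$ and $\log(2d)\le h<n$. With probability at least $1-(3\log_2n+8)e^{-h}$, the following holds for all $w\in\mathcal B$ and all $\tau\in(1/2,1)$, with $k=n(1-\tau)$.*

*(i) We have*

$$
|\check\xi_\tau(w)-\xi_\tau(w)|\le C\Big(\frac nk\Big)^\gamma\sqrt{\frac hk}\,\log\Big(e+\frac kh\Big).
$$

*(ii) If $\xi_\tau(w)-\mu(w)\ge(n/k)^\gamma/\lambda$ for some $\lambda\in[1,(n/k)^\gamma]$, then the logarithm can be replaced by $\lambda^{1/(2\gamma)-1}$.*

*The constant $C$ depends only on $\gamma$ and is bounded on compact subsets of $(0,1/2)$.*

In all asymptotic statements below, $d$, $k$ and the law of $X$ may depend on $n$, the number $k$ is an integer, and

$$
\tau_n=1-k/n,\qquad h=\lceil2\log(2d\log n)\rceil.
$$

The probability in Theorem 1 then tends to one, and $h\asymp\log d$ when $d\ge\log n$.

**Remark 1.** At level $1-(1-\tau_n)s$, the bound carries the weight $s^{-\gamma-1/2}$, which is integrable on $(0,1]$. Part (i) therefore also holds for the expectile-based Expected Shortfall $\mathrm{XES}_\tau=(1-\tau)^{-1}\int_\tau^1\xi_t\,dt$ of [7], estimated by integrating $\check\xi_t$.

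**Remark 2.** Part (ii) applies in the presence of a market factor. Suppose that $X_j=b_jF+\varepsilon_j$, with $\mathbb E(\varepsilon_j\mid F)=0$, $b_j\ge b>0$ and $\mathbb P(F>x)\asymp x^{-1/\gamma}$. By (1) and Jensen's inequality, a constant $\lambda$ works for all $w\in\mathcal S$ when $\tau$ is close to one. The relative error is then $O_{\mathbb P}(\sqrt{h/k})$ uniformly on $\mathcal S$.

**Remark 3.** By (1), $|\widetilde\xi_{\tau_n}(w)-\check\xi_{\tau_n}(w)|\le h\max_{i,j}|X_{ij}|/k=O_{\mathbb P}(h(nd)^\gamma/k)$ on $\mathcal B$. The unmodified estimator thus has the same rate at level $\tau_n$ when $\sqrt h\,d^\gamma=O(k^{1/2-\gamma})$. Some modification is needed for large $d$. For independent Pareto assets, $\max_j\widetilde\xi_{\tau_n}(e_j)\ge\max_{i,j}X_{ij}/(2k+1)$, where $e_j$ is the $j$th unit vector. This is of larger order than $(n/k)^\gamma$ when $d/k^{1/\gamma-1}\to\infty$.

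The rate in part (ii) cannot be improved, even if only the single assets are of interest.

**Theorem 2.** *Let $0<\gamma<1/2$. There is $c>0$ with the following property whenever $d\ge8$ and $\log d\le k\le cn$. For any estimators $\widehat\xi_1,\dots,\widehat\xi_d$, there is a law satisfying $\mathcal M(\gamma)$, with $\xi_{\tau_n}(w)-\mu(w)\ge c(n/k)^\gamma$ on $\mathcal S$, such that*

$$
\mathbb P\Big(\max_j|\widehat\xi_j-\xi_{\tau_n}(e_j)|\ge c\Big(\frac nk\Big)^\gamma\sqrt{\frac{\log d}{k}}\Big)\ge\frac12.
$$

For one loss variable, the tail expectile and quantile processes converge at the same rate [7]. This is no longer so over portfolios. Let $\widehat q_{\tau_n}(w)$ be the $(k+1)$th largest of $Y_1^w,\dots,Y_n^w$.

**Theorem 3.** *Let $0<\gamma<1/2$, $d\to\infty$, $k\to\infty$ and $k/n\to0$. There are $c>0$ and a sequence of laws satisfying $\mathcal M(\gamma)$ with the following properties.*

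*(i) For every $w\in\mathcal S$, there is $\sigma(w)\in[1/3,1]$ such that $\mathbb P(Y^w>x)=(\sigma(w)/x)^{1/\gamma}$ for all $x\ge1$.*

*(ii) With probability tending to one, there are $w^+,w^-\in\mathcal S$ with the same loss distribution such that*

$$
\frac{\widehat q_{\tau_n}(w^+)}{q_{\tau_n}(w^+)}\ge1+\epsilon_n,\qquad
\frac{\widehat q_{\tau_n}(w^-)}{q_{\tau_n}(w^-)}\le1-\epsilon_n,\qquad
\epsilon_n=c\min\Big(\frac{d^{1/4}}{k^{1/2}},\frac1{k^{1/3}}\Big).
$$

These portfolios move observations just across the threshold. Each crossing has a full effect on an exceedance count but little effect on a sum of excesses.

## 3. Extreme risk estimation

### 3.1. Background

To extrapolate on a set $\mathcal W\subset\mathcal B$, we impose a uniform version of the second-order condition of Hall and Welsh [11], with fixed $\rho<0$ and $K\ge1$:

**$\mathcal C(\gamma,\rho,K)$** For every $w\in\mathcal W$, there is $\sigma(w)\in[1/K,K]$ such that

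$$
\big|(x/\sigma(w))^{1/\gamma}\,\mathbb P(Y^w>x)-1\big|\le Kx^{\rho/\gamma}\qquad\text{for all }x\ge1.
$$

For example, let $X=R\Theta$, where $\mathbb P(R>x)=x^{-1/\gamma}$ for $x\ge1$, and $\Theta$ is independent of $R$ with $\max_j\mathbb E|\Theta_j|^{(1-\rho)/\gamma}\le1$. Then $\mathcal M(\gamma)$ holds. So does $\mathcal C(\gamma,\rho,K)$, for some $K$, on any set where $\mathbb E\langle w,\Theta\rangle_+^{1/\gamma}$ is bounded away from zero.

Let $\mathrm{QES}_\tau=(1-\tau)^{-1}\int_\tau^1q_t\,dt$. We treat four risk measures $\varrho_\tau$, each with its own constant $\phi(\gamma)$:

| $\varrho_\tau$ | $\xi_\tau$ | $\mathrm{XES}_\tau$ | $q_\tau$ | $\mathrm{QES}_\tau$ |
|---|---|---|---|---|
| $\phi(\gamma)$ | $1$ | $(1-\gamma)^{-1}$ | $(\gamma^{-1}-1)^\gamma$ | $(\gamma^{-1}-1)^\gamma(1-\gamma)^{-1}$ |

The next result records uniform versions of known expansions [6, 7, 9].

**Proposition 2.** *Assume $\mathcal M(\gamma)$ and $\mathcal C(\gamma,\rho,K)$. As $p=1-\tau\to0$, uniformly in $w\in\mathcal W$ and $\tau'\in[\tau,1)$,*

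$$
q_\tau(w)=\sigma(w)p^{-\gamma}\{1+O(p^{-\rho})\}, \tag{2}
$$

$$
\sigma(w)=\{(\gamma^{-1}-1)\kappa_\tau\}^\gamma\,\xi_\tau(w)^{1-\gamma}\{\xi_\tau(w)-\mu(w)\}^\gamma\{1+O(p^{-\rho})\}, \tag{3}
$$

$$
\varrho_{\tau'}(w)=\phi(\gamma)\Big(\frac{1-\tau}{1-\tau'}\Big)^\gamma\xi_\tau(w)\{1+O(p^{-\rho}+p^\gamma)\}. \tag{4}
$$

*The constants depend only on $(\gamma,\rho,K)$, locally uniformly in $\gamma$.*

### 3.2. Estimation and simultaneous inference

Given a level $\tau_n'>\tau_n$ and one estimator $\widehat\gamma$ shared by all portfolios, define

$$
\check\varrho^{\,\star}(w)=\phi(\widehat\gamma)\Big(\frac{1-\tau_n}{1-\tau_n'}\Big)^{\widehat\gamma}\check\xi_{\tau_n}(w),\qquad
\ell_n=\log\frac{1-\tau_n}{1-\tau_n'}. \tag{5}
$$

For $\xi$, XES and QES, these are the formulas of [7] with weight $\beta=0$.

**Theorem 4.** *Assume $\mathcal M(\gamma)$ and $\mathcal C(\gamma,\rho,K)$. Suppose that $\sqrt k(\widehat\gamma-\gamma)=O_{\mathbb P}(1)$ and*

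$$
\sqrt k\{(k/n)^{-\rho}+(k/n)^\gamma\}=O(1),\qquad \ell_n/\sqrt k\to0,\qquad h/\ell_n^2\to0.
$$

*Then, for each of the four risk measures,*

$$
\sup_{w\in\mathcal W}\Big|\frac{\sqrt k}{\ell_n}\Big(\frac{\check\varrho^{\,\star}(w)}{\varrho_{\tau_n'}(w)}-1\Big)-\sqrt k(\widehat\gamma-\gamma)\Big|\xrightarrow{\mathbb P}0.
$$

Consider now the univariate confidence intervals used in [7],

$$
\mathrm{CI}(w)=\check\varrho^{\,\star}(w)\times\big[1\pm z_{(1+\vartheta)/2}\,\widehat\gamma\,\ell_n/\sqrt k\big],
$$

where $z_{(1+\vartheta)/2}$ is a standard Gaussian quantile and $\vartheta\in(0,1)$. Let $\mathrm{CI}_\beta(w)$ be the interval obtained when $\check\xi_{\tau_n}(w)$ is replaced in (5) by the weighted combination

$$
\beta(\widehat\gamma^{-1}-1)^{-\widehat\gamma}\,\widehat q_{\tau_n}(w)+(1-\beta)\check\xi_{\tau_n}(w).
$$

**Corollary 1.** *In the setting of Theorem 4, suppose that $\sqrt k(k/n)^{-\rho}\to0$. Let $\widehat\gamma$ be the Hill estimator computed from the $k+1$ largest losses of one nonrandom portfolio in $\mathcal W$.*

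*(i) $\mathbb P\big(\varrho_{\tau_n'}(w)\in\mathrm{CI}(w)\text{ for all }w\in\mathcal W\big)\to\vartheta$.*

*(ii) Suppose also that $\min(d^{1/4},k^{1/6})/\ell_n\to\infty$. Under the laws of Theorem 3, for every fixed $\beta\ne0$,*

$$
\mathbb P\big(\varrho_{\tau_n'}(w)\in\mathrm{CI}_\beta(w)\text{ for all }w\in\mathcal S\big)\to0.
$$

Take for instance $1-\tau_n'=1/n$ and $k$ a small power of $n$. Then (i) allows $\log d=o(\log^2n)$, and hence any polynomial number of assets. In the same range, (ii) applies as soon as $d/\log^4n\to\infty$. All weights are asymptotically equivalent for one loss, but only $\beta=0$ is valid throughout this model.

Portfolio selection needs no estimate of $\gamma$. Minimizing $\check\xi_{\tau_n}$ over a convex set is a convex problem, and its solution is nearly optimal at every higher level.

**Corollary 2.** *Assume $\mathcal M(\gamma)$ and $\mathcal C(\gamma,\rho,K)$, with $h/k\to0$ and $k/n\to0$. Let $\widehat w$ minimize $\check\xi_{\tau_n}$ over a compact $\mathcal W$. For each of the four risk measures,*

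$$
\sup_{\tau_n\le\tau'<1}\frac{\varrho_{\tau'}(\widehat w)}{\inf_{w\in\mathcal W}\varrho_{\tau'}(w)}=1+O_{\mathbb P}\Big(\sqrt{h/k}+(k/n)^{-\rho}+(k/n)^\gamma\Big).
$$

### 3.3. Optimal rate at extreme levels

Fix $\rho<0$, $K\ge3$ and $0<\gamma_-<\gamma_+<1/2$. Let $\mathcal P_d$ consist of the laws satisfying $\mathcal M(\gamma)$, and $\mathcal C(\gamma,\rho,K)$ on $\mathcal S$, for some $\gamma\in[\gamma_-,\gamma_+]$. For a level $1-p_n$, put

$$
\theta=\frac{-\rho}{1-2\rho},\qquad r_n=\Big(\frac{\log d}{n}\Big)^\theta+\frac{\log(1/p_n)}{n^\theta}.
$$

**Theorem 5.** *Let $\varrho$ be $q$ or $\mathrm{QES}$. Suppose that $d\ge\log n$, $p_n=O(1/n)$ and $r_n\to0$. For an estimator $\widehat\varrho$, write $\Delta(\widehat\varrho)=\sup_{w\in\mathcal S}|\widehat\varrho(w)/\varrho_{1-p_n}(w)-1|$. There is an estimator with $\Delta(\widehat\varrho)=O_{\mathbb P}(r_n)$ uniformly over $\mathcal P_d$. Conversely, for some $c>0$,*

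$$
\liminf_{n\to\infty}\ \inf_{\widehat\varrho}\ \sup_{\mathcal P_d}\ \mathbb P\big(\Delta(\widehat\varrho)\ge cr_n\big)>0.
$$

The estimator, which uses knowledge of $\rho$, is (5) with the mean correction suggested by (3). Such corrections were introduced by Girard *et al.* [9]. The second term of $r_n$ is the univariate rate (see [11] and Novak [18]). It dominates whenever $d$ is polynomial in $n$. In that range, estimating every portfolio is no harder, in rate, than estimating one.

## 4. Concluding remarks

Sample expectiles and sample quantiles converge at the same rate for one loss, but not uniformly over portfolios. Our comparison concerns order statistics. The proof works through stop-loss transforms, and we expect a similar bound for the empirical QES.

We do not know whether the logarithm in Theorem 1(i) is needed for well-diversified portfolios. At intermediate levels we obtain rates rather than a Gaussian process approximation; the Gaussian limit of Theorem 4 comes from the extrapolation step. Serial dependence, and extrapolation for portfolios with different tail indices, are not covered.

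## Appendix: Proofs

Write $\alpha=1/\gamma>2$, and let $P_n$ and $P$ denote sample and population averages. The constants $C,c>0$ may change from line to line. Besides Gaussian symmetrization and the Sudakov–Fernique and Efron–Stein inequalities, we use the following standard facts [2, 3, 22].

- **(F1)** If $|g|\le M$, then $|(P_n-P)g|\le\sqrt{2xPg^2/n}+Mx/n$ with probability at least $1-2e^{-x}$.
- **(F2)** Let $S=\sup_f|(P_n-P)f|$ over a separable class with $0\le f\le M$ and $Pf^2\le v$. Then $S\le2\mathbb ES+\sqrt{2vx/n}+2Mx/n$ with probability at least $1-e^{-x}$.
- **(F3)** If $0\le g\le M$, then $\mathbb E\exp(nP_ng/M)\le\exp(2nPg/M)$.
- **(F4)** For $r\ge2$, the average $\bar V$ of $m$ independent copies of $V$ satisfies $\mathbb E|\bar V-\mathbb EV|^r\le C_rm^{-r/2}\mathbb E|V|^r$.
- **(F5)** If $d\ge8$ laws satisfy $n\,\mathrm{KL}(P_j,P_0)\le\frac16\log d$, then any rule for recovering $j$ from $n$ observations errs with probability at least $1/2$ for some $j$. If $n\,\mathrm{KL}(P_0,P_1)\le x$, any test between $P_0$ and $P_1$ has an error probability of at least $e^{-x}/4$.

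### Proof of Proposition 1

Set $A_j=[X_j]_{t/2}$ and $B_j=X_j-A_j$, so that $\mathbb EB_j^2\le v$. For $w\in\mathcal B$, put $a=\langle w,A\rangle$, $b=\langle w,B\rangle$ and $f_w=(a+b-t)_+$. Since $|a|\le t/2$, we have $0\le f_w\le|b|\le T$ and $Pf_w^2\le v$.

If $a',b'$ correspond to $w'$, we claim that

$$
|f_w-f_{w'}|\le2|b-b'|+2|ab-a'b'|/t. \tag{6}
$$

We may assume $f_w>f_{w'}$. Then $f_w>0$, so $b>t/2$. The identity $b(a-a')=(ab-a'b')-a'(b-b')$ gives

$$
|a-a'|\le2|ab-a'b'|/t+|b-b'|.
$$

As $f_w-f_{w'}\le|a-a'|+|b-b'|$, this proves (6).

Let $S=\sup_w|(P_n-P)f_w|$, and let $g_i,g_i'$ be independent standard Gaussian variables. The class contains $f_0=0$. Symmetrization, followed by the Sudakov–Fernique inequality given the data, yields

$$
\mathbb ES\le\frac Cn\,\mathbb E\sup_{w\in\mathcal B}\sum_{i=1}^n\Big(g_ib_i+g_i'\frac{a_ib_i}{t}\Big)
\le\frac Cn\,\mathbb E\Big(\max_j\Big|\sum_ig_iB_{ij}\Big|+\max_{j,l}\Big|\sum_ig_i'\frac{B_{ij}A_{il}}t\Big|\Big).
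$$

The second inequality uses $\sum_{j,l}|w_jw_l|\le1$. Given the data, each sum on the right is Gaussian with variance at most $V=\max_j\sum_iB_{ij}^2$. Hence $\mathbb ES\le Cn^{-1}\sqrt{\log(2d)\,\mathbb EV}$. By (F3) and Jensen's inequality, $\mathbb EV\le2nv+T^2\log d$. Now apply (F2) with $x=h$. ∎

### Proof of Theorem 1

Write $p=1-\tau$, $\kappa=\kappa_\tau\ge p$ and $D=\xi_\tau(w)-\mu(w)\ge0$.

**Step 1: deterministic clipping.** Let $T=(e^3n/h)^\gamma$ and $Z_j=[X_j]_T-\mathbb EX_j$, and write $y=\langle w,Z\rangle$. Since $\mathbb E|X_j|\le2$,

$$
|Z_j|\le3T,\qquad \mathbb P(|Z_j|>x)\le(3/x)^\alpha,\qquad \mathbb E|X_j-[X_j]_T|\le C(h/n)^{1-\gamma}. \tag{7}
$$

We have $\mathbb P(T_j>T)\le\binom nhT^{-\alpha h}\le e^{-2h}$. Combine this with (F1) for $x=2h$. Outside an event of probability $2e^{-h}$, all $T_j\le T$ and $\max_j|P_nZ_j|\le C\sqrt{h/n}$.

Winsorization changes at most $h$ entries of each asset. Hence $\sum_i|\check X_{ij}-[X_{ij}]_T|\le hT$ for every $j$, and

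$$
\sup_{w\in\mathcal B}|\check\mu(w)-\mu(w)|\le C\sqrt{h/n}. \tag{8}
$$

By (1) and convexity, if $D>0$ then

$$
pD\le\max_j\mathbb E(|X_j-\mathbb EX_j|-D)_+\le CD^{1-\alpha}.
$$

Thus $|\xi_\tau(w)|\le Cp^{-\gamma}$. If $k<h$, then also $|\check\xi_\tau(w)|\le T\le Cp^{-\gamma}$, and both assertions follow. Assume from now on that $k\ge h$.

Define

$$
G(t)=P(y-t)_+-\kappa t,\qquad G_n(t)=P_n(y-t)_+-\kappa t.
$$

Both functions have slope at most $-\kappa$. Let $z,z_n\ge0$ be their respective roots. Comparing with (1) for the population and for the winsorized sample gives $|G(D)|\le C(h/n)^{1-\gamma}$ and

$$
|z-D|+|z_n-\{\check\xi_\tau(w)-\mu(w)\}|\le\frac Cp\Big(\frac hn\Big)^{1-\gamma}+C\sqrt{\frac hn}\le Cp^{-\gamma}\sqrt{\frac hk}. \tag{9}
$$

**Step 2: proof of (ii).** Let $\mathcal U=\{2^ih/n:i\ge0\}\cap(0,2)$. This set has at most $\log_2n+2$ elements, and its largest is at least one. Apply Proposition 1 to $Z$ at each threshold $u^{-\gamma}$, $u\in\mathcal U$. This excludes an event of probability $e^{-h}$ for each $u$.

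Every $t$ between the smallest of these thresholds and $3T$ equals $bu^{-\gamma}$ for some $u\in\mathcal U$ and $b\in[1,C]$. Moreover, $(y-t)_+=b(y/b-u^{-\gamma})_+$ and $w/b\in\mathcal B$. For $t>3T$ the payoff vanishes. By (7), for all $t\ge(\max\mathcal U)^{-\gamma}$,

$$
\sup_{w\in\mathcal B}|(P_n-P)(y-t)_+|\le C\Big\{t^{1-\alpha/2}\sqrt{h/n}+(h/n)^{1-\gamma}\Big\}. \tag{10}
$$

Under the hypothesis of (ii), $D\ge p^{-\gamma}/\lambda\ge1$. Therefore

$$
|z_n-D|\le|G_n(D)|/p\le C\lambda^{\alpha/2-1}p^{-\gamma}\sqrt{h/k}.
$$

Together with (9), this proves (ii).

**Step 3: a bound in terms of the exceedance probability.** Put

$$
\eta(u)=C_1u^{-\gamma}\sqrt{\frac h{nu}}\,\log\Big(e+\frac{nu}h\Big),
$$

with $C_1$ large, and fix $u\in\mathcal U$. We show that, outside a further event of probability $2e^{-h}$, all $w\in\mathcal B$ and $t\ge0$ with $P(y>t)\le u$ satisfy

$$
P_n(y-t)_+\ge P(y-t)_+-u\eta(u),\qquad P_n(y-t-\eta(u))_+\le P(y-t)_++u\eta(u). \tag{11}
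$$

Let $U=u^{-\gamma}$. For $t>U$, this follows from (10), so assume $t\le U$. We combine Maurey's sampling method (Pisier [21]) with a truncated chain, in the spirit of Ossiander [19].

*Approximation.* Let $Q=P+P_n$, $r=2\alpha$, $A_j=[Z_j]_U$ and $B_j=Z_j-A_j$. Use (7), (F3) and the inequality $T^2h/n\le CU^2u$, which holds because $u\ge h/n$. Outside an event of probability $2de^{-2h}\le e^{-h}$,

$$
\max_jQB_j^2\le CU^2u,\qquad \max_jQ|A_j|^r\le CU^ru. \tag{12}
$$

Choose the integer $L$ with $4^L\le nu/h<4^{L+1}$, and set $\delta_l=2^{-l}U$ for $0\le l\le L$. Let $w_l$ be the average of $4^l$ independent random vectors in $\{0,\pm e_1,\dots,\pm e_d\}$ with mean $w$. Put $y_l=\langle w_l,Z\rangle$ and $R_l=(|y_l-y|-\delta_l)_+$. Then

$$
R_l^2\le2\langle w_l-w,B\rangle^2+2\delta_l^{2-r}|\langle w_l-w,A\rangle|^r.
$$

Averaging over $w_l$ and using (F4) and (12), we find a realization of $w_l$ with

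$$
QR_l^2\le C\delta_l^2u. \tag{13}
$$

Choose a multiple $t_l$ of $\delta_l$ in $[t+2\delta_l,t+3\delta_l]$, and let $f_l=(y_l-t_l)_+$. Then

$$
|f_l-(y-t)_+|\le4\delta_l\mathbf 1\{y>t\}+R_l.
$$

Put $g_0=f_0$ and $g_l=f_l-f_{l-1}$ for $l\ge1$. Since $t_0\ge2U$, we have $f_0\le|B_j|$ for some $j$. So, for every $l$, there is $s_l\ge0$ with

$$
|g_l|\le12\delta_l\mathbf 1\{y>t\}+s_l,\qquad Qs_l^2\le C\delta_l^2u. \tag{14}
$$

In particular, $Pg_l^2\le C\delta_l^2u$.

*Deviation.* Although $w_l$ depends on the data, $f_l$ belongs to a nonrandom family with at most $(2d+1)^{4^l}(2^l+4)$ members. Hence $g_l$ belongs to one with at most $\exp(C4^lh)$ members.

Let $M_l=24\cdot2^{L-l}\delta_l$. Apply (F1) to all the functions $[g_l]_{M_l}$, with $x$ a large multiple of $4^lh$. Outside an event of total probability $e^{-h}$, for all $l\le L$,

$$
|(P_n-P)[g_l]_{M_l}|\le C\Big(\delta_l\sqrt{\frac{u4^lh}{n}}+\frac{M_l4^lh}n\Big)\le CU\sqrt{\frac{uh}n}.
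$$

By (14), $(|g_l|-M_l)_+\le(s_l-M_l/2)_+\le s_l^2/(2M_l)$. The part removed by truncation therefore satisfies

$$
Q(|g_l|-M_l)_+\le C2^{-L}Uu\le CU\sqrt{uh/n}.
$$

Summing over $l$ gives $|(P_n-P)f_L|\le C(L+1)U\sqrt{uh/n}$.

*End of the chain.* Let $R'=(|y_L-y|-2\delta_L)_+$. Then $R'\le R_L^2/(4\delta_L)$, so $QR'\le C\delta_Lu$ by (13). Moreover,

$$
(y-t-5\delta_L)_+-R'\le f_L\le(y-t)_++R'.
$$

We also have $P(y-t-5\delta_L)_+\ge P(y-t)_+-5\delta_Lu$ and $\delta_L\le2U\sqrt{h/(nu)}$. These inequalities give (11).

**Step 4: proof of (i).** The function $\eta$ decreases on $[h/n,\infty)$, and $\sum_{u\in\mathcal U,\,u\ge p}\eta(u)\le C\eta(p)$.

For the upper bound, take $t=z+2\eta(p)$ and $v=\max(p,P(y>t))$. Choose $u\in\mathcal U\cap[v,2v)$. Then

$$
G(t)\le-2\eta(p)\{P(y>t)+\kappa\}\le-u\eta(u).
$$

By (11), $G_n(t+\eta(u))\le0$. Hence $z_n\le z+3\eta(p)$.

For the lower bound, let $u_0<u_1<\cdots$ be the elements of $\mathcal U$ that are at least $p$. Put

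$$
x_{-1}=z,\qquad x_j=z-2\sum_{i=0}^j\eta(u_i).
$$

Let $j\ge0$ be the first index with $P(y>x_j)\le u_j$. It exists because $\max\mathcal U\ge1$.

On $[x_j,x_{j-1}]$, the slope of $G$ is at most $-u_j/2$. For $j=0$ this follows from $\kappa\ge p>u_0/2$, and for $j\ge1$ from $P(y>x_{j-1})>u_{j-1}$. Thus $G(x_j)\ge u_j\eta(u_j)$. If $x_j\ge0$, then (11) gives $G_n(x_j)\ge0$, so $z_n\ge x_j$. If $x_j<0$, this last inequality is trivial.

We conclude that $|z_n-z|\le C\eta(p)$, and (9) proves (i). The excluded events have total probability at most $(2+3|\mathcal U|)e^{-h}\le(3\log_2n+8)e^{-h}$. ∎

### Proof of Theorem 2

Let $\mathbb P(R>x)=x^{-\alpha}$ for $x\ge1$, and set $X_l=R(2+\varepsilon_l)/3$. Under $P_0$, the $\varepsilon_l$ are independent fair signs, independent of $R$. The law $P_j$ differs only in that

$$
P_j(\varepsilon_j=1\mid R)=\tfrac12\big(1+\eta\mathbf 1\{R>r\}\big),\qquad 0<\eta\le\tfrac12. \tag{15}
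$$

All these laws satisfy $\mathcal M(\gamma)$, and $\mathrm{KL}(P_j,P_0)\le r^{-\alpha}\eta^2$.

Let $p=k/n$, and let $\xi^R\asymp p^{-\gamma}$ be the $\tau_n$th expectile of $R$. On $\mathcal S$ we have $R/3\le Y^w\le R$. Hence $\xi^R/3\le\xi_{\tau_n}(w)\le\xi^R$ and $\mu(w)\le2$, which gives the required lower bound on $\xi_{\tau_n}(w)-\mu(w)$ for small $p$.

Take $r=3\xi^R$ and $\eta=c\sqrt{\log d/k}$, with $c$ small enough for (F5) to apply. Under $P_j$, let $\xi^1$ be the expectile of asset $j$, and $\xi^0$ the common expectile of the others. The function

$$
\psi(x)=\mathbb E_j\{\tau_n(X_j-x)_+-p(x-X_j)_+\}
$$

vanishes at $\xi^1$. Since $X_j>\xi^0$ on $\{R>r\}$,

$$
\psi(\xi^0)=\frac{\tau_n\eta}3\,\mathbb E[R\mathbf 1\{R>r\}]\ge c\eta p^{1-\gamma}.
$$

On $[\xi^0,\infty)$, the absolute slope of $\psi$ is at most $\mathbb P(R>\xi^0)+p\le Cp$. Hence $\xi^1-\xi^0\ge c\eta p^{-\gamma}$. Estimators whose maximal error is less than half this gap identify $j$, and (F5) concludes the proof. ∎

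### Proof of Theorem 3

Let $m$ be the largest power of two not exceeding $\min(d/2,k^{2/3})$. Let $H$ be an $m\times m$ Hadamard matrix. Take $R$ as above, and an independent $J$ that is uniform on $\{1,\dots,m\}$. Define

$$
X_l=R(2+H_{Jl})/3,\qquad X_{m+l}=R(2-H_{Jl})/3,\qquad 1\le l\le m.
$$

All remaining assets equal $2R/3$. Every long-only loss is $R$ times an independent factor in $[1/3,1]$, which gives (i).

For $s\in\{-1,1\}^m$, the vector $v=m^{-3/2}H^\top s$ satisfies $\|v\|_1\le\sqrt m\|v\|_2=1$ and $Hv=s/\sqrt m$. Put the positive and negative parts of $v$ on the first and second groups of assets, and spread any remaining weight equally over both groups. The resulting portfolio in $\mathcal S$ has loss

$$
Y^s=R(2+s_J/\sqrt m)/3. \tag{16}
$$

Consider only those $s$ with $s_{2j}=-s_{2j-1}$ for all $j$. Their losses have a common law, with $\tau_n$th quantile $q$.

Fix $x\in[q/2,2q]$ and let

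$$
I=\Big(\frac{3x}{2+m^{-1/2}},\frac{3x}{2-m^{-1/2}}\Big],\qquad \nu_j=\#\{i:J_i=j,\ R_i\in I\}.
$$

The number of observations $Y_i^s$ exceeding $x$ is $N+\frac12\sum_js_j\nu_j$, where

$$
N=\#\{i:R_i>\sup I\}+\tfrac12\sum_j\nu_j=k(x/q)^{-\alpha}+O_{\mathbb P}(\sqrt k).
$$

Its maximum and minimum over $s$ are $N\pm S/2$, where $S=\sum_{j\le m/2}|\nu_{2j}-\nu_{2j-1}|$.

The variable $W=\nu_2-\nu_1$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. We have $\mathbb EW^2\asymp km^{-3/2}\ge1$ and $\mathbb EW^4\le\mathbb EW^2+3(\mathbb EW^2)^2$. Hölder's inequality gives

$$
\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}\ge c\sqrt k\,m^{-3/4}.
$$

By the Efron–Stein inequality, $\operatorname{Var}S\le2n\mathbb P(R\in I)\le Ck$. Since $m\to\infty$, it follows that $S\ge cm^{1/4}\sqrt k$ with probability tending to one.

Let $\epsilon=c'm^{1/4}/\sqrt k$, with $c'$ small. With probability tending to one, the maximal count exceeds $k$ at $x=q(1+\epsilon)$, and the minimal count is less than $k$ at $x=q(1-\epsilon)$. As $m\asymp\min(d,k^{2/3})$, this proves (ii). ∎

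### Proof of Proposition 2

Inverting $\mathcal C(\gamma,\rho,K)$ gives (2). Integrating it gives

$$
\mathbb E(Y^w-x)_+=\frac{\sigma(w)^\alpha x^{1-\alpha}}{\alpha-1}\{1+O(x^{\rho\alpha})\}.
$$

Since $|\mu(w)|\le2$, equation (1) shows first that $\xi_\tau(w)\to\infty$ uniformly, and then that $\xi_\tau(w)\asymp p^{-\gamma}$. Substituting $x=\xi_\tau(w)$ yields (3). As $\kappa_\tau=p\{1+O(p)\}$,

$$
\xi_\tau(w)=(\gamma^{-1}-1)^{-\gamma}\sigma(w)p^{-\gamma}\{1+O(p^{-\rho}+p^\gamma)\}.
$$

This expansion and (2), together with their integrals over the level, give (4). ∎

### Proofs of Theorem 4 and Corollaries 1 and 2

By Proposition 2, Theorem 1(ii) applies on $\mathcal W$ with a constant $\lambda$. Therefore

$$
\sup_{w\in\mathcal W}|\check\xi_{\tau_n}(w)/\xi_{\tau_n}(w)-1|=O_{\mathbb P}(\sqrt{h/k}). \tag{17}
$$

Combining (17), (4) and the definition of $\widehat w$ proves Corollary 2.

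Under the conditions of Theorem 4, the same relations give, uniformly in $w$,

$$
\log\{\check\varrho^{\,\star}(w)/\varrho_{\tau_n'}(w)\}=\ell_n(\widehat\gamma-\gamma)+O_{\mathbb P}(\sqrt{h/k}).
$$

Exponentiating proves Theorem 4, because $\ell_n/\sqrt k\to0$ and $\sqrt h/\ell_n\to0$.

By (2) and Rényi's representation, the Hill estimator satisfies

$$
\widehat\gamma=\gamma\bar E_k+O_{\mathbb P}((k/n)^{-\rho}), \tag{18}
$$

where $\bar E_k$ is the mean of $k$ independent unit exponential variables. In Corollary 1, we thus have $\sqrt k(\widehat\gamma-\gamma)\xrightarrow{d}\mathcal N(0,\gamma^2)$. Part (i) follows from Theorem 4.

For part (ii), take the portfolios $w^\pm$ of Theorem 3, which have the same true risk. By (16), $\widehat q_{\tau_n}(w^\pm)/q\to1$ in probability. Both weighted combinations are therefore asymptotically equivalent to $\xi_{\tau_n}(w^\pm)$. By Theorem 3 and (17), their relative difference is at least $|\beta|\epsilon_n-O_{\mathbb P}(\sqrt{h/k})$ with probability tending to one. This is of larger order than the relative half-width $\ell_n/\sqrt k$. The two intervals are then disjoint, and cannot both cover. ∎

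### Proof of Theorem 5

*Upper bound.* Take $k=\lceil n(h/n)^{1/(1-2\rho)}\rceil$. Then $\sqrt{h/k}$ and $(k/n)^{-\rho}$ are both of order $(\log d/n)^\theta$. Let $\widehat\gamma$ be the Hill estimator of the first asset, with $\lceil n^{2\theta}\rceil$ in place of $k$. By (18), $\widehat\gamma-\gamma=O_{\mathbb P}(n^{-\theta})$. Estimate $q_{1-p_n}(w)$ by

$$
\Big\{\frac{(\widehat\gamma^{-1}-1)\kappa_{\tau_n}}{p_n}\Big\}^{\widehat\gamma}\check\xi_{\tau_n}(w)^{1-\widehat\gamma}\{\check\xi_{\tau_n}(w)-\check\mu(w)\}^{\widehat\gamma},
$$

and divide by $1-\widehat\gamma$ for QES. These expressions are well defined for all $w\in\mathcal S$ with probability tending to one. By (2), its integral, (3), (8) and (17), the logarithmic error is

$$
O_{\mathbb P}\big(n^{-\theta}\log(1/p_n)+(\log d/n)^\theta\big),
$$

uniformly over $w\in\mathcal S$ and over $\mathcal P_d$.

*Lower bound, first term.* Take $\gamma=\gamma_+$ and the laws (15), with

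$$
r^{-\alpha}=v=\Big(\frac{\log d}{6n}\Big)^{1/(1-2\rho)},\qquad \eta=v^{-\rho}.
$$

Then $n\,\mathrm{KL}(P_j,P_0)\le\frac16\log d$.

Compare $P_j$ with the law in which $\varepsilon_j$ is biased for all values of $R$. Under the latter, every long-only loss has an exact Pareto tail beyond one, with scale $\sigma(w)\in[1/3,1]$. The likelihood ratio is within $2\eta$ of one, and equals one on $\{R>r\}$. Since $Y^w\le R$, the relative error in $\mathcal C(\gamma,\rho,K)$ is at most $2\eta\mathbf 1\{x<r\}\le2x^{\rho\alpha}$. Thus $P_j\in\mathcal P_d$.

Under $P_j$, we have $\sigma(e_j)/\sigma(e_l)\ge1+c\eta$ for $l\ne j$. As $p_n/v\to0$, the same ratio holds for the risks at level $1-p_n$. By (F5), the error is at least $c(\log d/n)^\theta$ with probability at least $1/2$ for some $j$.

*Lower bound, second term.* We use a two-point construction of the kind in [11, 18]. Let all assets be equal to one variable, which takes values in $\{0\}\cup[1,\infty)$. Put

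$$
v=r^{-\alpha}=n^{-1/(1-2\rho)},\qquad \eta=|\rho|n^{-\theta},\qquad \alpha_1=\alpha+\eta.
$$

For $x\ge1$, take the survival functions

$$
\overline F_0(x)=\tfrac12x^{-\alpha},\qquad \overline F_1(x)=\tfrac12x^{-\alpha}\min\{1,(r/x)^\eta\}.
$$

The first law is in $\mathcal P_d$. The second has tail index $1/\alpha_1$ and tail constant $r^\eta/2\to1/2$. Its relative error in $\mathcal C(1/\alpha_1,\rho,K)$ vanishes for $x\ge r$. For $1\le x<r$ it is at most

$$
\eta\log(r/x)\le\frac{\eta}{|\rho|\alpha_1}(r/x)^{|\rho|\alpha_1}=\frac{r^{|\rho|\eta}}{\alpha_1}\,x^{\rho\alpha_1}.
$$

So this law is also in $\mathcal P_d$ for large $n$.

Finally, $n\,\mathrm{KL}(F_0,F_1)\le nv\eta^2=\rho^2$. The logarithms of the two risks differ by at least

$$
(\alpha^{-1}-\alpha_1^{-1})\log\frac{v}{2p_n}\ge c\,n^{-\theta}\log(1/p_n),
$$

because $p_n=O(1/n)$. The second part of (F5) gives a lower bound of this order. The larger of the two lower bounds is at least a constant multiple of $r_n$. ∎

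## References

[1] Bellini, F., Klar, B., Müller, A. and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures, *Insurance Math. Econom.*, **54**, 41–48.

[2] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*, Oxford University Press.

[3] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math. Acad. Sci. Paris*, **334**, 495–500.

[4] Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference, arXiv:2604.00585.

[5] Chen, L. and Zhou, C. (2024). High dimensional inference for extreme value indices, preprint.

[6] Daouia, A., Girard, S. and Stupfler, G. (2018). Estimation of tail risk based on extreme expectiles, *J. R. Stat. Soc. Ser. B*, **80**, 263–292.

[7] Daouia, A., Girard, S. and Stupfler, G. (2020). Tail expectile process and risk assessment, *Bernoulli*, **26**, 531–556.

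[8] Fan, J., Zhang, J. and Yu, K. (2012). Vast portfolio selection with gross-exposure constraints, *J. Amer. Statist. Assoc.*, **107**, 592–606.

[9] Girard, S., Stupfler, G. and Usseglio-Carleve, A. (2022). On automatic bias reduction for extreme expectile estimation, *Stat. Comput.*, **32**, 64.

[10] Goix, N., Sabourin, A. and Clémençon, S. (2015). Learning the dependence structure of rare events: a non-asymptotic study, *Proceedings of the 28th Conference on Learning Theory*.

[11] Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation, *Ann. Statist.*, **12**, 1079–1084.

[12] He, Y. and Einmahl, J.H.J. (2017). Estimation of extreme depth-based quantile regions, *J. R. Stat. Soc. Ser. B*, **79**, 449–461.

[13] Lee, J., Park, S. and Shin, J. (2020). Learning bounds for risk-sensitive learning, *Adv. Neural Inf. Process. Syst.*, **33**.

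[14] Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean, *Ann. Statist.*, **49**, 393–410.

[15] Mainik, G. and Rüschendorf, L. (2010). On optimal portfolio diversification with respect to extreme risks, *Finance Stoch.*, **14**, 593–623.

[16] Mhammedi, Z., Guedj, B. and Williamson, R.C. (2020). PAC-Bayesian bound for the Conditional Value at Risk, *Adv. Neural Inf. Process. Syst.*, **33**.

[17] Newey, W.K. and Powell, J.L. (1987). Asymmetric least squares estimation and testing, *Econometrica*, **55**, 819–847.

[18] Novak, S.Y. (2014). Lower bounds to the accuracy of inference on heavy tails, *Bernoulli*, **20**, 979–989.

[19] Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing, *Ann. Probab.*, **15**, 897–919.

[20] Padoan, S.A. and Stupfler, G. (2022). Joint inference on extreme expectiles for multivariate heavy-tailed distributions, *Bernoulli*, **28**, 1021–1048.

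[21] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

[22] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, Springer.
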